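# On the signs of β-cycles in binary polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary Polynomial Optimization (BPO) is solvable in strongly polynomial time on hypergraphs with no β-cycle, whatever the profits. It is also tractable on certain hypergraphs with many β-cycles, if the profits have suitable signs. We show that these two kinds of result are cases of one theorem. BPO is solvable in strongly polynomial time if every β-cycle contains an even number of negative edges and the positive edges induce a β-acyclic hypergraph on each negative edge. This class strictly contains the β-acyclic instances, the instances with nonnegative edge profits, and Crama's balanced instances. The algorithm solves a linear relaxation of polynomial size. Under the second condition, the first is also necessary for this relaxation to be exact on all partial hypergraphs.

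## 1 Introduction

Given a hypergraph $G=(V,E)$, possibly with loops and parallel edges, and a profit vector $p\in\mathbb Z^{V\cup E}$, binary polynomial optimization is the problem

$$\max\Big\{\sum_{v\in V}p_vx_v+\sum_{e\in E}p_e\prod_{v\in e}x_v \;:\; x\in\{0,1\}^V\Big\}.\tag{BPO}$$

A *β-cycle* of length $q\ge3$ is a sequence $v_1,e_1,\dots,v_q,e_q$ of distinct nodes and edges in which $v_i\in e_j$ if and only if $j\in\{i-1,i\}$, with indices modulo $q$. A hypergraph with no β-cycle is *β-acyclic*.

Del Pia and Di Gregorio [9] proved that (BPO) is solvable in strongly polynomial time on β-acyclic hypergraphs, and is NP-hard on α-acyclic ones. Their theorem has been extended through knowledge compilation [7], nest-sets [13], and the elimination of sets of variables [5]. These extensions restrict the hypergraph and allow all profits.

An older line of work restricts the signs of the profits. If all edge profits are nonnegative, then (BPO) is a minimum cut problem on any hypergraph [21]. If they are all nonpositive, it is tractable on hypergraphs with no β-cycle of odd length [3, 17]. Crama [8] showed that the standard linearization gives the concave envelope of the objective precisely when its constraint matrix is balanced (see also [6]). This covers both cases, as well as the unimodular functions of [18].

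Neither line contains the other. In particular, Crama's condition fails as soon as a positive and a negative edge share two nodes, which is common in β-acyclic instances. We therefore ask: *is there one tractable class, described by the signs along the β-cycles, that contains both the β-acyclic and the balanced instances?*

### 1.1 A strongly polynomial-time algorithm

A *signed hypergraph* is a hypergraph whose edges are partitioned into *positive* edges $E^+$ and *negative* edges $E^-$. We always assume that $p_e\ge0$ on $E^+$ and $p_e\le0$ on $E^-$. Node profits are unrestricted.

A β-cycle is *frustrated* if it contains an odd number of negative edges. We say that $G$ is

- *β-balanced* if it has no frustrated β-cycle;
- *locally acyclic* if, for every $g\in E^-$, the nonempty sets $e\cap g$ with $e\in E^+$ form a β-acyclic hypergraph.

The second condition says that no negative edge contains all the nodes $v_1,\dots,v_q$ of a β-cycle made of positive edges.

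**Theorem 1.** *There is a strongly polynomial-time algorithm that solves (BPO) on β-balanced, locally acyclic signed hypergraphs.*

Both conditions clearly hold if $G$ is β-acyclic, and if $E^-=\emptyset$. They also hold for Crama's instances. The matrix in [8] has a row $z_e-x_v$ for each $v\in e\in E^+$, and a row $\sum_{v\in g}x_v-z_g$ for each $g\in E^-$. It is *balanced* if every square submatrix with two nonzeros per row and column has entry sum divisible by four. A frustrated β-cycle gives such a submatrix with sum $2$ modulo $4$. So do a positive and a negative edge that share two nodes. If no such pair of edges exists, $G$ is trivially locally acyclic.

**Example 1.** Take a bipartite graph with sides $A,B$ and declare its edges negative. Add any positive edges that are subsets of $A$, or that have the form $S\cup\{b\}$ with $b\in B$ and $N(b)\subseteq S\subseteq A$.

No edge of a β-cycle contains another, so the two edges of a β-cycle at a node $b\in B$ have the same sign. Negative edges thus come in pairs, and the hypergraph is β-balanced. It is locally acyclic because negative edges have only two nodes. In general these hypergraphs have unbounded treewidth, have no nest point, and violate Crama's condition. ⋄

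The algorithm needs no test for β-balancedness. On any locally acyclic instance, it either returns an optimal solution or correctly reports that a frustrated β-cycle exists.

### 1.2 Characterizing the exactness of the relaxation

The algorithm solves a linear relaxation of (BPO), defined in Section 2.1. We call the relaxation *exact* for a signed hypergraph if it gives the optimal value for every profit vector with the prescribed signs.

**Theorem 2.** *A locally acyclic signed hypergraph $G$ is β-balanced if and only if the relaxation is exact for every hypergraph obtained from $G$ by deleting edges.*

The parity condition cannot be dropped from Theorem 1 unless P = NP, since Max-Cut has only negative edges and is therefore locally acyclic. We do not know whether local acyclicity can be dropped. Section 4 allows any fixed number of edges to violate either condition.

The inequalities that we use are of a known kind. They are forms of Hunter's bound [19] and of the running intersection inequalities and their extension [11, 12]; see also the spanning-tree inequalities of [14]. Frustrated β-cycles underlie the odd β-cycle inequalities of [10]. Our proof uses level sets, as in the Lovász extension [20], and Berge's coloring theorem for balanced hypergraphs. Its new ingredients are a parity lemma for cycles whose nodes are replaced by sets, and an induction that conditions on one positive edge at a time.

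## 2 A strongly polynomial-time algorithm

We first outline the argument. A fractional solution prescribes, for various sets $S$, the probability that $S$ contains a zero. We want a random binary vector that respects this probability on nodes, does not exceed it on positive edges, and reaches it on negative edges.

We begin with an easier task, in which a zero may be placed on a *subset* of a positive edge without being placed on any particular node. This task reduces to coloring a balanced hypergraph. We then withdraw this freedom from the positive edges one at a time.

### 2.1 Description of the algorithm

A *nest point* is a node such that the edges containing it form a chain under inclusion. A *join tree* of a family of sets is a tree on its members in which the intersection of any two members is contained in every member on the path between them. We use three known results.

- A hypergraph is β-acyclic if and only if all its nodes can be removed one by one, each being a nest point when it is removed [15].
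- Every nonempty subfamily of a β-acyclic hypergraph has a join tree, which can be found in polynomial time [2, 16].
- (Berge [4, Chapter 5]) If a hypergraph has no β-cycle of odd length, then for every $N\ge1$ its nodes can be colored with $N$ colors so that each edge $h$ receives exactly $\min\{|h|,N\}$ colors.

Throughout this section, $G$ is locally acyclic. For $g\in E^-$, let $\mathcal F_g$ consist of $g$, the singletons in $g$, and the nonempty intersections of $g$ with any number of positive edges. This family is closed under nonempty intersections.

**Lemma 1.** *The family $\mathcal F_g$ is β-acyclic and has at most $|g|(|g|+1)/2$ members.*

*Proof.* Let $u_1,\dots,u_k$ be an order of removal of nest points for the hypergraph that $E^+$ induces on $g$, and let $W_i=\{u_i,\dots,u_k\}$. The sets $e\cap W_i$ with $u_i\in e\in E^+$ form a chain. Taking intersections and adding $\{u_i\}$ and $W_i$ leaves a chain. Hence the same order works for $\mathcal F_g$. The members whose first node is $u_i$ form a chain in $W_i$, so there are at most $k-i+1$ of them. ∎

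Let $\mathcal F$ consist of all singletons, all positive edges, and the members of all the families $\mathcal F_g$. We introduce a variable $y_S$ for each set $S\in\mathcal F$, and put $y_\emptyset=0$. A binary vector $x$ corresponds to the vector $y(x)$ with entries $1-\prod_{v\in S}x_v$. Thus (BPO) is equivalent to minimizing, over the vectors $y(x)$, the function

$$\operatorname{cost}(y)=\sum_{v\in V}p_vy_{\{v\}}+\sum_{e\in E}p_ey_e .$$

A nonempty family $\mathcal A\subseteq\mathcal F_g$ is an *ideal* if it contains every member of $\mathcal F_g$ that is a subset of one of its members. Given an ideal $\mathcal A$, fix a join tree $J$ of its maximal members and define

$$L_{\mathcal A}(y)=\sum_{M\in V(J)}y_M-\sum_{MM'\in E(J)}y_{M\cap M'} .$$

For $T\in\mathcal F_g$ with $|T|\ge2$, let $\mathcal A_T$ be the ideal of the members of $\mathcal F_g$ properly contained in $T$. The relaxation minimizes $\operatorname{cost}(y)$ subject to

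$$0\le y_S\le1\qquad (S\in\mathcal F),\tag{1}$$

$$y_S\le y_T\qquad (S,T\in\mathcal F,\ S\subseteq T),\tag{2}$$

$$y_T\le L_{\mathcal A_T}(y)\qquad (g\in E^-,\ T\in\mathcal F_g,\ |T|\ge2).\tag{3}$$

**Algorithm** `Balanced(G,p)`

1. Construct and solve the relaxation. Let $\tau$ be its optimal value.
2. For each $v\in V$ in turn, add the equation $y_{\{v\}}=0$ and solve again. If the optimal value is $\tau$, keep the equation and set $x_v:=1$. Otherwise replace it with $y_{\{v\}}=1$ and set $x_v:=0$.
3. If $\operatorname{cost}(y(x))=\tau$, return $x$. Otherwise report that $G$ is not β-balanced.

### 2.2 Example of the relaxation

Let $V=\{1,\dots,6\}$, with negative edges $12345$ and $56$ and positive edges $123$, $234$ and $16$. The only β-cycle has edges $12345$, $16$ and $56$, and it is not frustrated. The inequalities (3) are

$$y_{12345}\le y_{123}+y_{234}-y_{23}+y_5,\qquad y_{56}\le y_5+y_6,$$

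$$y_{123}\le y_1+y_{23},\qquad y_{234}\le y_{23}+y_4,\qquad y_{23}\le y_2+y_3 .$$

The only auxiliary variable is $y_{23}$.

### 2.3 Correctness of the algorithm

By the *components* of a family of sets we mean the connected components of its comparability graph. For an ideal $\mathcal A$ and $t\in(0,1]$, let $\mathcal A^t=\{S\in\mathcal A:y_S\ge t\}$, and let $c_t(\mathcal A)$ be the number of components of $\mathcal A^t$.

**Lemma 2.** *Let $y$ satisfy (1) and (2), and let $\mathcal A$ be an ideal of $\mathcal F_g$.*

*(a) We have $L_{\mathcal A}(y)=\int_0^1c_t(\mathcal A)\,dt$.*

*(b) If $\mathcal A$ contains all singletons in $g$, and (3) holds for all $T\in\mathcal F_g\setminus\mathcal A$, then $y_g\le L_{\mathcal A}(y)$.*

*Proof.* (a) Let $J_t$ be the subforest of $J$ formed by the nodes $M$ with $y_M\ge t$ and the edges $MM'$ with $y_{M\cap M'}\ge t$. Every $S\in\mathcal A^t$ is contained in a node of $J_t$. By the join tree property, all the nodes containing $S$ lie in one component of $J_t$. Conversely, adjacent nodes of $J_t$ are connected in $\mathcal A^t$ through their intersection. Hence $c_t(\mathcal A)$ is the number of components of $J_t$, which is $|V(J_t)|-|E(J_t)|$. Integrating gives (a).

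(b) We use induction on $|\mathcal F_g\setminus\mathcal A|$. If $\mathcal A=\mathcal F_g$, then $L_{\mathcal A}(y)=y_g$. Otherwise, let $T$ be a minimal member of $\mathcal F_g\setminus\mathcal A$. Then $\mathcal B=\mathcal A\cup\{T\}$ is an ideal, and $T$ is maximal in it.

We show that distinct components of $\mathcal A_T^t$ lie in distinct components of $\mathcal A^t$. It suffices to consider a path $S,S_1,\dots,S_k,S'$ in $\mathcal A^t$, with $k\ge1$, in which only $S$ and $S'$ are subsets of $T$. Note that $S\subseteq S_1$ and $S'\subseteq S_k$.

Choose maximal members $M_i\supseteq S_i$ of $\mathcal B$. Neither $M_i$ nor $M_i\cap M_{i+1}$ is contained in $T$. So, in a join tree of the maximal members of $\mathcal B$, all the $M_i$ lie in one branch at $T$. Let $M$ be the neighbor of $T$ in that branch. Then $S$ and $S'$ are both subsets of $T\cap M\in\mathcal A_T^t$, as required.

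Therefore, if $y_T\ge t$, deleting $T$ from $\mathcal B^t$ replaces one component with $c_t(\mathcal A_T)$ components. If $y_T<t$, nothing changes and $c_t(\mathcal A_T)=0$. By (a), (3) and induction,

$$L_{\mathcal A}(y)=L_{\mathcal B}(y)-y_T+L_{\mathcal A_T}(y)\ge L_{\mathcal B}(y)\ge y_g.\qquad∎$$

By (a), a binary vector that satisfies (2) also satisfies (3) for $T$, provided that $y_T=1$ implies $y_S=1$ for some $S\in\mathcal A_T$. In particular, every $y(x)$ is feasible for the relaxation.

We now turn to the parity condition. A *thick cycle* is a sequence $X_1,h_1,\dots,X_q,h_q$, with $q\ge3$, of nonempty node sets $X_i$ and edges $h_i$, such that $X_i\subseteq h_j$ if and only if $j\in\{i-1,i\}$. A set $X_i$ may intersect the other edges. We call $X_i$ *large* if $|X_i|\ge2$.

A *guard* of $X_i$ is a positive edge that contains $X_i$ and no other $X_j$. The thick cycle is *guarded* if every large set that lies between two negative edges has a guard.

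**Lemma 3.** *If $G$ is β-balanced, then every guarded thick cycle has an even number of negative edges.*

*Proof.* We use induction on the number of large sets. If there is none, the thick cycle is a β-cycle. If $q=3$, choosing $v_i\in X_i\setminus h_{i+1}$ gives a β-cycle with the same edges. So assume that $q\ge4$ and that some set is large. After renumbering, one of two cases holds.

- The edge $e:=h_q$ is positive, and $X_1$ or $X_q$ is large. We put $A:=X_1$ and $B:=X_q$, and consider the path $h_1,X_2,\dots,X_{q-1},h_{q-1}$.
- The set $X_1$ is large and has a guard $e$. We put $A:=B:=X_1$, and consider the path $h_1,X_2,\dots,X_q,h_q$.

In both cases the path contains all the negative edges of the cycle, and it has fewer large sets. The edge $e$ contains $A$ and $B$, but contains no set of the path.

For each large set of the path that lies between two negative edges, insert a guard of that set between the two edges. Let $f_1,\dots,f_k$ be the resulting sequence of edges. Then $k\ge3$, $A\subseteq f_1$ and $B\subseteq f_k$. No *internal* edge $f_2,\dots,f_{k-1}$ contains $A$ or $B$. Let $\sigma_i=1$ if $f_i$ is negative and $\sigma_i=0$ otherwise. We must show that $\sigma=\sum_i\sigma_i$ is even.

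**Claim 1.** *If $\sigma_i\ne\sigma_{i+1}$, then one of $f_i\cap e$ and $f_{i+1}\cap e$ contains the other.*

*Proof of Claim 1.* The edges $f_i$ and $f_{i+1}$ share a set of the path, and hence a node outside $e$. If the two intersections were incomparable, then $f_i,f_{i+1},e$ would be the edges of a β-cycle with exactly one negative edge. ⋄

**Claim 2.** *Let $T\subseteq e$ and $b\ge a+2$. If $f_a$ and $f_b$ meet $T$, and no edge between them does, then $\sigma_a+\dots+\sigma_b$ is even.*

*Proof of Claim 2.* From $f_a,\dots,f_b$, delete the inserted guards other than $f_a$ and $f_b$. If only two edges remain, they are both negative and we are done. Otherwise, the remaining edges and the sets between them form a path in which each set is contained only in its two neighboring edges.

If some $u\in T$ belongs to both $f_a$ and $f_b$, close this path with the set $\{u\}$. If not, choose $u\in f_a\cap T$ and $w\in f_b\cap T$, and close it with $\{w\},e,\{u\}$. In both cases we obtain a thick cycle. It is guarded, because the deleted guards are disjoint from $T$. It has fewer large sets than the original cycle, so the claim follows by induction. ⋄

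Let $T\subseteq e$ meet both $f_1$ and $f_k$. Add up the sums $\sigma_a+\dots+\sigma_b$ over all pairs $f_a,f_b$ that are consecutive among the edges meeting $T$. The total is $\sigma$ plus the number of internal negative edges that meet $T$.

By Claim 2, a pair contributes an odd amount exactly when $b=a+1$ and $\sigma_a\ne\sigma_{a+1}$. By Claim 1, two such edges both meet $T$ if and only if their intersection does. Hence

$$\sigma\equiv|\{R\in\mathcal R:R\cap T\ne\emptyset\}|\pmod 2,\tag{4}$$

where $\mathcal R$ is the list, with repetitions, of the internal negative edges and of the sets $f_i\cap f_{i+1}$ with $\sigma_i\ne\sigma_{i+1}$. The list does not depend on $T$. Each $R\in\mathcal R$ lies in an internal edge, so it contains neither $A$ nor $B$.

Sum (4) over $T=A'\cup B'$, where $(A',B')$ ranges over the pairs of nonempty subsets $A'\subseteq A$ and $B'\subseteq B$. There are $(2^{|A|}-1)(2^{|B|}-1)$ pairs, an odd number. A given $R$ is avoided by $(2^{|A\setminus R|}-1)(2^{|B\setminus R|}-1)$ pairs, also an odd number. So each $R$ is counted an even number of times, and $\sigma$ is even. ∎

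For $D\subseteq E^+$, a *$D$-face* is a singleton or a nonempty subset of an edge in $D$. A family $\mathcal U$ of $D$-faces is *up-closed* if it contains every $D$-face that contains one of its members. A set $S\subseteq V$ *sees* a family if $S$ contains one of its members.

**Lemma 4.** *Let $G$ be β-balanced, and let $\mathcal U$ be an up-closed family of $D$-faces.*

*(a) Let $K_1,\dots,K_q$, with $q\ge3$, be distinct components of $\mathcal U$. Let $g_1,\dots,g_q$ be negative edges such that $g_j$ sees $K_i$ if and only if $j\in\{i-1,i\}$. Then $q$ is even.*

*(b) For $g\in E^-$, distinct components of $\mathcal U_g=\{X\in\mathcal U:X\subseteq g\}$ lie in distinct components of $\mathcal U$.*

*Proof.* An edge of $D$ that sees a component of $\mathcal U$ is a member of that component, so it sees no other. A *link* is a sequence $X_0,d_1,X_1,\dots,d_k,X_k$ with $X_j\in\mathcal U$, $d_j\in D$ and $X_{j-1}\cup X_j\subseteq d_j$. Two distinct members of $\mathcal U$ lie in the same component if and only if a link joins them. In a shortest link between two given sets, $X_j\subseteq d_l$ only for $l\in\{j,j+1\}$.

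(a) For each $i$, we connect $g_{i-1}$ to $g_i$ through $K_i$. If some $X\in K_i$ is contained in both edges, we use $X$ alone. If this $X$ is large, any edge of $D$ containing it will serve as its guard. If there is no such $X$, we use a shortest link in $K_i$ from a subset of $g_{i-1}$ to a subset of $g_i$. By minimality, only its first set lies in $g_{i-1}$ and only its last set lies in $g_i$.

These connections and the edges $g_1,\dots,g_q$ form a guarded thick cycle with $q$ negative edges. Lemma 3 shows that $q$ is even.

(b) Suppose not, and take a shortest link whose ends lie in different components of $\mathcal U_g$. We have $k\ge2$, since otherwise both ends are subsets of $d_1\cap g\in\mathcal U_g$. By minimality, none of $X_1,\dots,X_{k-1}$ lies in $g$. Closing the link with $g$ gives a thick cycle with exactly one negative edge. It is trivially guarded, which contradicts Lemma 3. ∎

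A *$D$-solution* is a family $Z$ of $D$-faces. We say that $Z$ *hits* $S$ if $S$ contains a member of $Z$. For $D=\emptyset$, we identify $Z$ with the binary vector $x$ whose zeros are the singletons in $Z$. In this case $Z$ hits $S$ if and only if $y(x)_S=1$.

The next proposition is the core of the proof. All probabilities in it are rational.

**Proposition 1.** *Let $G$ be β-balanced, and let $D,P\subseteq E^+$. Let $y\in\mathbb Q^{\mathcal F}$ satisfy (1), (2), and the inequalities (3) for all $T$ that are not $D$-faces. Then there is a random $D$-solution $Z$ such that*

*(i) $\Pr[Z\text{ hits }S]=y_S$ for every $D$-face $S\in\mathcal F$;*

*(ii) $\Pr[Z\text{ hits }e]\le y_e$ for every $e\in P$;*

*(iii) $\Pr[Z\text{ hits }g]\ge y_g$ for every $g\in E^-$.*

*Proof.* We use induction on $|P|$, for all $D$ and $y$ at once.

*Base case: $P=\emptyset$.* Choose $N\ge1$ such that $Ny$ is integral. For $t=1,\dots,N$, let $\mathcal U^t$ be the up-closed family of the $D$-faces that contain some $S\in\mathcal F$ with $Ny_S\ge t$. By (2), a $D$-face $S\in\mathcal F$ belongs to $\mathcal U^t$ if and only if $Ny_S\ge t$.

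A *piece* is a pair $(t,K)$, where $K$ is a component of $\mathcal U^t$. Since $\mathcal U^1\supseteq\mathcal U^2\supseteq\cdots$, the families $K$ of any two pieces are nested or disjoint.

Define a hypergraph $H$ whose nodes are the pieces. Each negative edge, and each $D$-face in $\mathcal F$, gives an edge of $H$, consisting of the pieces whose family it sees. Empty edges are discarded.

**Claim 3.** *$H$ has no β-cycle of odd length.*

*Proof of Claim 3.* If $K'\subseteq K$, then every set that sees $K'$ also sees $K$. So two nested pieces cannot be nodes of the same β-cycle.

A $D$-face belongs to every family $K$ that it sees, so the pieces it sees are pairwise nested. Hence all edges of a β-cycle of $H$ come from negative edges, and its nodes have pairwise disjoint families $K_1,\dots,K_q$.

Each $K_i$ is connected and up-closed. Thus $K_1,\dots,K_q$ are the components of the up-closed family $K_1\cup\dots\cup K_q$, and $q$ is even by Lemma 4(a). ⋄

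**Claim 4.** *A $D$-face $S\in\mathcal F$ sees exactly $Ny_S$ pieces. A negative edge $g$ sees at least $Ny_g$ pieces.*

*Proof of Claim 4.* A $D$-face $S$ sees one component of $\mathcal U^t$ if $S\in\mathcal U^t$, and none otherwise. This proves the first statement.

For the second, let $\mathcal A$ be the ideal of the $D$-faces in $\mathcal F_g$. For $X\in\mathcal U^t_g$, let $\overline X$ be the smallest member of $\mathcal F_g$ containing $X$. It is a singleton or a subset of $d\cap g$ for some $d\in D$, so it is a $D$-face. Hence $\overline X\in\mathcal A^{t/N}$.

The map $X\mapsto\overline X$ preserves inclusion and fixes each member of $\mathcal A^{t/N}\subseteq\mathcal U^t_g$. Therefore distinct components of $\mathcal A^{t/N}$ lie in distinct components of $\mathcal U_g^t$. By Lemma 4(b), they lie in distinct components of $\mathcal U^t$. By Lemma 2, the number of pieces seen by $g$ is at least

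$$\sum_{t=1}^Nc_{t/N}(\mathcal A)=N\,L_{\mathcal A}(y)\ge Ny_g.\qquad⋄$$

By Claim 3, we can color the pieces with $N$ colors as in Berge's theorem. Choose a color uniformly at random, and let $Z$ be the union of the families $K$ of the pieces of that color. A negative edge or $D$-face in $\mathcal F$ that sees $m$ pieces is hit with probability $\min\{m,N\}/N$. So (i) and (iii) follow from Claim 4.

*Inductive step.* Choose $e\in P$, and put $D'=D\cup\{e\}$ and $P'=P\setminus\{e\}$. Induction applied to $(D',P',y)$ gives a random $D'$-solution $Z'$. By (i), it hits $e$ with probability exactly $y_e$.

Whenever $Z'$ does not hit $e$, none of its members is a subset of $e$, so it is a $D$-solution. If $y_e=0$, we are done. Otherwise, define

$$y'_S=\Pr[Z'\text{ hits }S\mid Z'\text{ hits }e]\qquad(S\in\mathcal F).$$

Clearly $y'$ satisfies (1) and (2).

**Claim 5.** *The vector $y'$ satisfies (3) for every $T$ that is not a $D$-face.*

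*Proof of Claim 5.* Suppose first that $T\subseteq e$. Every set $S$ that occurs in the inequality is then a subset of $e$. So $S$ is a $D'$-face, and hitting $S$ implies hitting $e$. By (i), $y'_S=y_S/y_e$. The inequality is homogeneous and holds for $y$, so it holds for $y'$.

Now suppose that $T\not\subseteq e$, so that $T$ is not a $D'$-face. Let $W$ be any $D'$-solution that hits $T$, and let $X\in W$ be a subset of $T$. Either $X$ is a singleton, or $X\subseteq d\cap T$ for some $d\in D'$, where $d\cap T\ne T$. In both cases $W$ hits a member of $\mathcal A_T$.

By the remark after Lemma 2, the binary vector recording the sets hit by any $D'$-solution satisfies (3) for $T$. The vector $y'$ is a convex combination of such vectors. ⋄

By Claim 5, induction applies to $(D,P',y')$. It gives a random $D$-solution $Z''$, which we take independent of $Z'$. Let $Z:=Z''$ if $Z'$ hits $e$, and $Z:=Z'$ otherwise. Then $Z$ is a $D$-solution, and it hits $e$ with probability at most $y_e$. For every $S\in\mathcal F$,

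$$\Pr[Z\text{ hits }S]-\Pr[Z'\text{ hits }S]=y_e\big(\Pr[Z''\text{ hits }S]-y'_S\big).$$

The right-hand side is zero for $D$-faces, nonpositive for edges in $P'$, and nonnegative for negative edges. Together with the properties of $Z'$, this gives (i), (ii) and (iii). ∎

Now take $D=\emptyset$ and $P=E^+$. If $G$ is β-balanced, then for every rational feasible $y$ we obtain a random $x\in\{0,1\}^V$ with

$$\mathbb E[1-x_v]=y_{\{v\}}\quad(v\in V),\qquad \mathbb E[\operatorname{cost}(y(x))]\le\operatorname{cost}(y).\tag{5}$$

The inequality uses the signs of the edge profits. In particular, the relaxation is exact.

**Proposition 2.** *Any vector returned by `Balanced(G,p)` is optimal. If $G$ is β-balanced, the algorithm returns a vector.*

*Proof.* Every $y(x)$ is feasible for the relaxation, so a binary vector of cost $\tau$ is optimal.

Let $G$ be β-balanced. We show that, throughout step 2, some binary vector of cost $\tau$ agrees with the values fixed so far. Initially this follows from (5).

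Suppose that adding $y_{\{v\}}=0$ leaves the optimal value at $\tau$. Apply (5) to a rational optimal solution. Every outcome agrees with the fixed values, and some outcome has cost $\tau$. If instead the optimal value increases, then the binary vector given by the previous iteration must have $x_v=0$. ∎

### 2.4 Analysis of the running time

**Proposition 3.** *`Balanced(G,p)` runs in strongly polynomial time.*

*Proof.* By Lemma 1, the relaxation has $O(|V|+|E||V|^2)$ variables and polynomially many inequalities. Each $\mathcal F_g$ can be built by repeatedly intersecting the sets found so far with positive edges. The join trees are found in polynomial time.

The constraint matrix has integer entries of absolute value $O(|V|^2)$ and does not depend on the magnitudes of the profits. Tardos' algorithm [22] therefore solves each of the $|V|+1$ linear programs in strongly polynomial time. ∎

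Propositions 2 and 3 prove Theorem 1.

## 3 Inexactness for frustrated β-cycles

*Proof of Theorem 2.* Deleting edges preserves both β-balancedness and local acyclicity, so one direction follows from (5).

Conversely, suppose that $G$ has a frustrated β-cycle, with node set $C$, length $q$, and $k$ negative edges. Delete all other edges. Each remaining edge contains exactly two nodes of $C$, which we call its *ends*.

Give profit $2$ to positive edges and $-2$ to negative edges. For $v\in C$, let $p_v$ be the number of negative edges containing $v$ minus the number of positive edges containing $v$. Give profit $2q$ to all other nodes. Then some optimal solution has $x_v=1$ outside $C$.

For such an $x$, call an edge *cut* if its ends have different values. The cost of $x$ is the number of cut positive edges minus the number of cut negative edges. The total number of cut edges is even and $k$ is odd, so this cost is at least $1-k$.

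Now define $y_S=0$ if $S\cap C=\emptyset$, $y_S=1$ if $S$ contains both ends of a negative edge, and $y_S=1/2$ otherwise. This vector satisfies (1) and (2), and has cost $-k$. We check (3) using Lemma 2(a).

A member $T\ne g$ of $\mathcal F_g$ contains at most one end of $g$. If it contains none, then $y_T=0$. If it contains one, then $y_T=1/2$ and $c_t(\mathcal A_T)\ge1$ for $t\le1/2$. For $T=g$ and $t\le1/2$, the two ends lie in different components of $\mathcal A_g^t$, so $L_{\mathcal A_g}(y)\ge1$. Hence $y$ is feasible, and the relaxation is not exact. ∎

## 4 General hypergraphs and further consequences

The algorithm tolerates a bounded number of arbitrary edges.

**Corollary 1.** *Suppose that deleting a given set of $k$ edges leaves a β-balanced, locally acyclic hypergraph. Then (BPO) is solved by at most $(|V|+1)^k$ runs of `Balanced`.*

*Proof.* For each of the $k$ edges, either fix all its nodes to one or fix one of its nodes to zero. These choices cover all binary points, and each consistent choice makes the $k$ monomials constant. Impose the choice as initial equations of the relaxation of the remaining hypergraph. The proof of Proposition 2 applies unchanged. ∎

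The rounding in (5) preserves the node values. So, for β-balanced, locally acyclic hypergraphs, the relaxation also gives the concave envelope of the objective. Its value at a rational point $\bar x\in[0,1]^V$ is the sum of all profits minus the minimum of $\operatorname{cost}(y)$ subject to (1)–(3) and $y_{\{v\}}=1-\bar x_v$ for all $v$.

If $G$ is β-acyclic, we may take a positive and a negative copy of every edge without creating a β-cycle. Properties (ii) and (iii) then hold with equality. This recovers the existence of a polynomial-size extended formulation for the multilinear polytope of $G$, first proved in [12].

Finally, the same rounding applies to information inequalities. Reductions of this kind, for other classes of inequalities, appear in [1].

**Corollary 2.** *Let $G$ be β-balanced and locally acyclic. The inequality*

$$\sum_{v\in V}p_v\,h(\{v\})+\sum_{e\in E}p_e\,h(e)\ge0$$

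*holds for every monotone submodular function $h$ with $h(\emptyset)=0$ if and only if the all-ones vector is optimal for (BPO). In particular, its validity can be decided in strongly polynomial time.*

*Proof.* The all-ones vector is optimal if and only if $\operatorname{cost}(y(x))\ge0$ for all $x$. Each function $S\mapsto1-\prod_{v\in S}x_v$ is monotone and submodular, which gives one direction.

For the other, the functions $h$ form a rational polyhedral cone, so we may assume that $h$ is rational and $h(V)\le1$. Put $y_S=h(S)$. Then (1) and (2) hold. The maximal members of $\mathcal A_T$ cover $T$. Adding them one at a time along their join tree, and using submodularity at each step, gives (3). By (5), the left-hand side is at least $\mathbb E[\operatorname{cost}(y(x))]\ge0$. ∎

Local acyclicity enters the proof of Theorem 1 only through the families $\mathcal F_g$ and Lemmas 1 and 2. Lemmas 3 and 4 hold for all β-balanced hypergraphs. Whether (BPO) is solvable in polynomial time on all of them remains open.

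## References

1. M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo, and D. Suciu. Bag query containment and information theory. *ACM Transactions on Database Systems* 46, 2021.
2. C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM* 30:479–513, 1983.
3. C. Berge. Balanced matrices. *Mathematical Programming* 2:19–31, 1972.
4. C. Berge. *Hypergraphs: Combinatorics of Finite Sets*. North-Holland, 1989.
5. E. Boros. A dynamic programming algorithm for binary polynomial optimization. arXiv:2607.08908, 2026.
6. C. Buchheim, Y. Crama, and E. Rodríguez-Heck. Berge-acyclic multilinear 0–1 optimization problems. *European Journal of Operational Research* 273:102–107, 2019.
7. F. Capelli, A. Del Pia, and S. Di Gregorio. A knowledge compilation take on binary polynomial optimization. arXiv:2311.00149.
8. Y. Crama. Concave extensions for nonlinear 0–1 maximization problems. *Mathematical Programming* 61:53–60, 1993.
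9. A. Del Pia and S. Di Gregorio. On the complexity of binary polynomial optimization over acyclic hypergraphs. arXiv:2007.05861.
10. A. Del Pia and S. Di Gregorio. Chvátal rank in binary polynomial optimization. *INFORMS Journal on Optimization*, 2021.
11. A. Del Pia and A. Khajavirad. The running intersection relaxation of the multilinear polytope. *Mathematics of Operations Research* 46:1008–1037, 2021.
12. A. Del Pia and A. Khajavirad. A polynomial-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs. arXiv:2212.11239.
13. A. Del Pia and A. Khajavirad. Beyond hypergraph acyclicity: limits of tractability for pseudo-Boolean optimization. arXiv:2410.23045.
14. G. Dettori and S. Di Gregorio. Spanning-tree inequalities for the multilinear polytope. arXiv:2612.45063, 2026.
15. D. Duris. Some characterizations of γ and β-acyclicity of hypergraphs. *Information Processing Letters* 112:617–620, 2012.
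16. R. Fagin. Degrees of acyclicity for hypergraphs and relational database schemes. *Journal of the ACM* 30:514–550, 1983.
17. D. R. Fulkerson, A. J. Hoffman, and R. Oppenheim. On balanced matrices. *Mathematical Programming Study* 1:120–132, 1974.
18. P. Hansen and B. Simeone. Unimodular functions. *Discrete Applied Mathematics* 14:269–281, 1986.
19. D. Hunter. An upper bound for the probability of a union. *Journal of Applied Probability* 13:597–603, 1976.
20. L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.
21. J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Science* 17:200–207, 1970.
22. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research* 34:250–256, 1986.
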